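# Tight VC-Dimension Bounds for Large-Margin Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Support Vector Machines generalize at a rate that depends on the margin and not on the dimension. A common explanation is that a large margin lowers the effective VC-dimension. We determine how far this is true. The smallest VC-dimension of a class that reproduces all halfspaces in $\mathbb R^d$ outside a fixed margin is $\Theta(d/\ln d)$. The lower bound gives a negative answer to a question of Alon, Hanneke, Holzman and Moran. The upper bound shows that halfspaces themselves, which need dimension $d$, are not the best choice. For margin $\theta$ and unrestricted dimension we prove the tight bound $\Theta(\theta^{-2}L/\ln L)$. Here $L=\ln(\theta^2m)$ for a domain of $m$ points, and $L=\ln(1/\varepsilon)$ if error $\varepsilon$ is allowed.

## 1 Introduction

A Support Vector Machine (SVM) [CV95] labels a point $x$ by $\operatorname{sign}\langle x,w\rangle$, where $w$ is chosen to keep the training points far from the separating hyperplane. Its error can be bounded in terms of this distance, the *margin*, without reference to the dimension. This makes SVMs usable with kernels. It also sets margin bounds apart from classic VC bounds, which for halfspaces in $\mathbb R^d$ grow with $d$.

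It is tempting to see the first kind of bound as an instance of the second. A margin assumption says nothing about points close to the hyperplane, so we may relabel them as we please. If some relabeling gave a class whose VC-dimension depends only on the margin, then margin theory would be a special case of VC theory. In this paper we find the least VC-dimension that a relabeling can achieve.

Let $\mathbb B^d$ be the unit ball in $\mathbb R^d$. Data of radius $R$ is handled by replacing $\theta$ with $\theta/R$. A distribution $\mathcal D$ over $\mathbb B^d\times\{-1,1\}$ has *margin* $\theta$ if some $w\in\mathbb B^d$ satisfies $y\langle x,w\rangle\ge\theta$ almost surely. We write $\mathcal L_{\mathcal D}(h)=\Pr_{(x,y)\sim\mathcal D}[h(x)\ne y]$.

**Definition 1.** Let $X\subseteq\mathbb B^d$. A class $\mathcal H\subseteq\{-1,1\}^X$ is a *$\theta$-disambiguation* on $X$ if for every $w\in\mathbb B^d$ there is an $h\in\mathcal H$ with
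$$h(x)=\operatorname{sign}\langle x,w\rangle\qquad\text{for all }x\in X\text{ with }|\langle x,w\rangle|\ge\theta .$$
Let $\mathrm{vc}_\theta(X)$ be the least VC-dimension of such a class.

For finite $X$, let $\mathrm{vc}_{\theta,\varepsilon}(X)$ be the least $V$ for which there is a random class $\mathcal H$, always of VC-dimension at most $V$, such that
$$\mathbb E_{\mathcal H}\Big[\min_{h\in\mathcal H}\mathcal L_{\mathcal D}(h)\Big]\le\varepsilon$$
for every distribution $\mathcal D$ over $X\times\{-1,1\}$ with margin $\theta$.

### 1.1 Previous Bounds

Halfspaces show that $\mathrm{vc}_\theta(\mathbb B^d)\le d$. An orthonormal set of $\lfloor\theta^{-2}\rfloor$ vectors is shattered with margin $\theta$, so $\mathrm{vc}_\theta(\mathbb B^d)\ge\min\{d,\lfloor\theta^{-2}\rfloor\}$. Alon, Hanneke, Holzman and Moran [AHHM21] asked whether $\mathrm{vc}_\theta(\mathbb B^d)$ is bounded by a function of $\theta$ alone. The question is discussed as open in [CMW25, FHV26]. To the best of our knowledge, neither of the two trivial bounds had been improved by more than a factor depending on $\theta$.

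The known dimension-free upper bounds carry a logarithm. Counting the possible outputs of the Perceptron [Nov62] gives $\mathrm{vc}_\theta(X)=O(\theta^{-2}\ln m)$ for a set of $m$ points. Random projection gives $\mathrm{vc}_{\theta,\varepsilon}(X)=O(\theta^{-2}\ln(1/\varepsilon))$ [AV99, KMS20].

Grønlund, Kamma and Larsen [GKL20], whose work is our starting point, round the projected hyperplane to a grid of size $\exp(O(\theta^{-2}\ln m))$. They deduce that every hyperplane with margin $\theta$ on $m$ samples has error $O(\ln m/(\theta^2m))$. They also show that this logarithm is necessary in a bound covering all such hyperplanes. Larsen and Schalburg [LS25] made the soft-margin version tight. Hanneke and Kontorovich [HK21] showed that the SVM itself attains the optimal rate $O(1/(\theta^2m))$.

The lower bound in [GKL20] does not tell us whether the logarithm reflects a real dimension. Its hyperplanes single out about $\theta^{-2}$ points of a large domain. There are many of them, but they form a class of VC-dimension only $O(\theta^{-2})$.

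Lower bounds that grow with $d$ are known for other measures of complexity. Hatami, Hosseini and Meng [HHM23] proved that a disambiguation by halfspaces in any feature space needs dimension $d$. Sharper bounds for the Hamming cube appear in [FHV26], and an approximate version of that parameter is studied in [BHKR26]. Blondal et al. [BHHLT25] proved that disambiguations have unbounded Littlestone dimension. Both measures can be arbitrarily larger than the VC-dimension.

### 1.2 Our Contributions

Our first result answers the question of [AHHM21] and gives the exact order of growth.

**Theorem 1.** *For every fixed $\theta\in(0,1)$, as $d\to\infty$,*
$$\mathrm{vc}_\theta(\mathbb B^d)=\Theta\!\left(\frac d{\ln d}\right).$$

In particular, large-margin halfspaces in Hilbert space have no disambiguation of finite VC-dimension. The lower bound is proved on a finite set of unit vectors. It therefore applies to every learning algorithm whose error tends to zero on all distributions with margin $\theta$: its possible outputs form a class of VC-dimension $\Omega(d/\ln d)$.

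In the other direction, the upper bound beats the dimension $d$ that [HHM23] showed to be necessary for linear classes. The logarithm in the denominator is therefore not a loss in the analysis.

The next two theorems leave the dimension unrestricted and are tight in both parameters. In them, $L_0$ and all hidden constants are universal.

**Theorem 2.** *Let $\theta\in(0,1/2]$ and $L=\ln(\theta^2m)\ge L_0$. The largest value of $\mathrm{vc}_\theta(X)$ over sets $X$ of at most $m$ points is*
$$\Theta\!\left(\frac1{\theta^2}\cdot\frac L{\ln L}\right).$$

**Theorem 3.** *Let $\theta\in(0,1/2]$ and $L=\ln(1/\varepsilon)\ge L_0$. The largest value of $\mathrm{vc}_{\theta,\varepsilon}(X)$ over finite sets $X$ is*
$$\Theta\!\left(\frac1{\theta^2}\cdot\frac L{\ln L}\right).$$

Theorem 3 locates the limit of explaining margins through VC theory. A reduction to a class of VC-dimension $V$ with approximation error $\varepsilon$ yields a guarantee of order $\varepsilon+V/m$ from $m$ samples. For large $\theta^2m$, the best such guarantee is
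$$\Theta\!\left(\frac1{\theta^2m}\cdot\frac{\ln(\theta^2m)}{\ln\ln(\theta^2m)}\right).$$
Indeed, $\varepsilon=1/(\theta^2m)$ attains this value. Conversely, either $\varepsilon\ge(\theta^2m)^{-1/2}$ or $\ln(1/\varepsilon)\ge\frac12\ln(\theta^2m)$. So no such reduction, linear or not, recovers the optimal rate of the SVM.

Our results also settle the corresponding question for Gap Hamming Distance, which is discussed in [FHV26].

**Corollary 4.** *Fix $\alpha\in(0,1/2)$. Consider sign matrices indexed by pairs of strings in $\{-1,1\}^n$ that equal $1$ at Hamming distance at most $\alpha n$ and $-1$ at distance at least $(1-\alpha)n$. The least VC-dimension of such a matrix is $\Theta(n/\ln n)$.*

The constants in Theorem 1 depend on $\theta$. We do not cover margins that tend to $1$ arbitrarily fast with $d$, and so we do not bound the spherical dimension of [CMW25] in terms of the VC-dimension. Our upper bounds are existential and make no claim about computation.

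## 2 Upper Bound

All of our upper bounds come from one lemma. It improves on the trivial bound $\log_2|W|$ for a finite set $W$ of hyperplanes.

**Lemma 5.** *Let $X$ and $W$ be finite subsets of a Euclidean unit ball. Let $\gamma\in(0,1]$ and $D\ge2/\gamma^2$, and assume $|W|\le e^D$ and $|X|\le e^{D^2}$. Then there are functions $h_w:X\to\{-1,1\}$, for $w\in W$, such that $h_w(x)=\operatorname{sign}\langle x,w\rangle$ whenever $|\langle x,w\rangle|\ge\gamma$, and $\{h_w\}_{w\in W}$ has VC-dimension $O(D/\ln(\gamma^2D))$.*

**Key Tools and Techniques.** Halfspaces shatter many points because $\langle x,w\rangle$ is compared with a fixed threshold, so tiny changes in $w$ are visible. We move the threshold to a random position inside the margin. The hyperplanes are placed at the leaves of a tree, and the $j$'th digit of the threshold depends on $x$ and on the ancestor of $w$ at depth $j$. Small changes in $w$ are visible on a set of points only if the thresholds of those points are aligned with $w$. For any set of points, this happens at only a few children of each node. This is a property of the kind enjoyed by random samplers [Zuc97]. It lets us pay for the branching of the tree once, rather than once per level.

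We first derive the upper bounds in the three theorems. Recall that $\mathbb B^d$ has an $r$-net of size at most $(1+2/r)^d$.

*Upper bound in Theorem 1.* Let $X=W$ be a $(\theta/3)$-net of $\mathbb B^d$. For large $d$, apply Lemma 5 with $\gamma=\theta/3$ and $D=d\ln(7/\theta)$. Rounding $x$ and $w$ to the net changes $\langle x,w\rangle$ by at most $2\theta/3$. Composing with a rounding map does not increase the VC-dimension. We obtain a $\theta$-disambiguation on $\mathbb B^d$ of VC-dimension $O(d/\ln d)$.

*Upper bound in Theorem 2.* Fix $w$, and give each $x\in X$ with $|\langle x,w\rangle|\ge\theta$ the label $y=\operatorname{sign}\langle x,w\rangle$. Start from $v=0$, and add $yx$ to $v$ as long as some labeled point has $y\langle x,v\rangle\le1$. After $T$ updates we have $\theta T\le\|v\|\le\sqrt{3T}$. So the process stops with $T\le3/\theta^2$ and $\|v\|\le3/\theta$. The vector $\theta v/3$ then lies in the unit ball and has margin at least $\theta/3$ on all labeled points.

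Let $W$ be the set of vectors obtained in this way. With $T=\lfloor3/\theta^2\rfloor$,
$$\ln|W|\le\ln\binom{2m+T}{T}\le3\theta^{-2}(L+2).$$
Now apply Lemma 5 with $\gamma=\theta/3$ and $D=18\theta^{-2}L$, noting that $\ln m\le D$.

*Upper bound in Theorem 3.* We use the projection and rounding from [GKL20, proofs of Claims 7, 10 and 11], which builds on [AK17]. For each $\ell$ it provides a random $\ell\times d$ matrix $A$, a set $\Delta\subset\mathbb R^\ell$ of at most $2^{6\ell}$ vectors of norm at most $\sqrt6$, and a randomized rounding $\tilde w$ of $Aw$. For fixed $x,w\in\mathbb B^d$, except with probability $O(e^{-\Omega(\theta^2\ell)})$,
$$\tilde w\in\Delta,\qquad\|Ax\|\le2,\qquad|\langle Ax,\tilde w\rangle-\langle x,w\rangle|\le\theta/2 .$$
Choose $\ell=\Theta(\theta^{-2}L)$ so that the failure probability is at most $\varepsilon$. Let $\gamma=\theta/24$, and let $\hat x$ be the point nearest to $Ax/2$ in a $\gamma$-net of $\mathbb B^\ell$. If the three conditions hold and $y\langle x,w\rangle\ge\theta$, then $y\langle\hat x,\tilde w/3\rangle\ge\gamma$.

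Apply Lemma 5 to this net and $W=\Delta/3$, with $D=\max\{5\ell,2/\gamma^2\}$. Composing the resulting functions with $x\mapsto\hat x$ gives a random class with expected approximation error at most $\varepsilon$ and VC-dimension $O(\theta^{-2}L/\ln L)$.

The rest of the section proves Lemma 5.

**The construction.** Let $\beta=5\cdot2^{40}$. If $\gamma^2D<\beta^4$, the bound $\log_2|W|$ suffices. Otherwise set
$$J=\Big\lfloor\tfrac14\log_\beta(\gamma^2D)\Big\rfloor,\qquad M=\lceil e^{D/J}\rceil,\qquad r=\lceil2D^2\rceil,\qquad n=\lceil C_1D/J\rceil,$$
where $C_1$ is a large universal constant. Then $1\le J\le\ln D$, and both $J$ and $\beta^{2J}$ are at most $\sqrt{\gamma^2D}$. It is enough to ensure that no set of $n$ points is shattered.

Take the complete $M$-ary tree of depth $J$. Since $M^J\ge|W|$, we can assign a different leaf $a(w)$ to each $w\in W$. For every non-root node $a$ and every $x\in X$, draw an independent uniform digit $\tau_a(x)\in\{0,\dots,\beta-1\}$. Set $t_{\mathrm{root}}=0$. For a node $a$ at depth $j\ge1$ with parent $a'$, set
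$$t_a(x)=t_{a'}(x)+\beta^{-j}\tau_a(x).$$
Define $h_w(x)=1$ if $\langle x,w\rangle/\gamma>t_{a(w)}(x)$, and $h_w(x)=-1$ otherwise. All thresholds lie in $[0,1)$, so $h_w$ is correct whenever $|\langle x,w\rangle|\ge\gamma$.

**Claim 6.** *For every $S\subseteq X$ of size $n$ there is a set $\mathcal N_S\subset\mathbb R^S$, not depending on the digits, with $M|\mathcal N_S|\le2^{n/10}$ and the following property. For every $w\in W$, some $f\in\mathcal N_S$ satisfies $|\langle x,w\rangle/\gamma-f(x)|\le\beta^{-J}$ for all but at most $n/100$ points $x\in S$.*

*Proof.* Let $T=\{(\langle x,w\rangle/\gamma)_{x\in S}:w\in W\}$. For independent standard Gaussians $g_x$, the Gaussian width of $T$ is at most $\mathbb E\|\sum_{x\in S}g_xx\|/\gamma\le\sqrt n/\gamma$. Sudakov's inequality [LT91] states that a set of Gaussian width $\omega$ has a Euclidean $\eta$-net of size $\exp(O(\omega^2/\eta^2))$. Taking $\eta=\beta^{-J}\sqrt n/10$ gives a net $\mathcal N_S$ with
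$$\ln|\mathcal N_S|=O(\beta^{2J}/\gamma^2)=O\big(D/\sqrt{\gamma^2D}\big)=O(D/J).$$
The size bound follows for large $C_1$. A vector of norm at most $\eta$ has at most $n/100$ coordinates exceeding $\beta^{-J}$ in absolute value. ∎

Call a node $a$ at depth $j\ge1$ *bad for $S$* if for some $f\in\mathcal N_S$, at least $n/10$ points $x\in S$ satisfy $|f(x)-t_a(x)|\le2\beta^{-j}$.

**Claim 7.** *There is a choice of digits such that for every $S\subseteq X$ of size $n$, every node has fewer than $r$ children that are bad for $S$.*

*Proof.* Fix $S$ and an internal node, and condition on the digits of that node and its ancestors. For a child $a$ at depth $j$, a vector $f$ and a point $x$, at most five values of $\tau_a(x)$ give $|f(x)-t_a(x)|\le2\beta^{-j}$. The digits are independent, so $a$ is bad with probability at most
$$|\mathcal N_S|\,2^n(5/\beta)^{n/10}=|\mathcal N_S|\,2^{-3n}.$$
These events are conditionally independent over the children. Hence $r$ or more children are bad with probability at most $(M|\mathcal N_S|2^{-3n})^r\le2^{-4nD^2}$.

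There are at most $e^{nD^2}$ sets $S$ and at most $M^J\le e^{2D}$ internal nodes. As $D\ge2$, the total failure probability is at most $e^{2nD^2}2^{-4nD^2}<1$. ∎

*Proof of Lemma 5.* Fix digits as in Claim 7, and fix a set $S$ of $n$ points. Call a node *exposed* if all non-root nodes on the path from the root to it, itself included, are bad for $S$. There are at most $r^{J+1}$ exposed nodes. In particular, at most $r^{J+1}$ vectors $w$ have an exposed leaf.

For any other $w$, let $a$ be the first non-root node on its path that is not bad, and let $j$ be the depth of $a$. The parent of $a$ is exposed. Take $f\in\mathcal N_S$ as in Claim 6. For all but at most $0.11n$ points $x\in S$, we have both
$$|\langle x,w\rangle/\gamma-f(x)|\le\beta^{-J}\qquad\text{and}\qquad|f(x)-t_a(x)|>2\beta^{-j}.$$
Since $|t_{a(w)}(x)-t_a(x)|<\beta^{-j}$, at every such point $h_w(x)=\operatorname{sign}(f(x)-t_a(x))$.

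So the restriction of $h_w$ to $S$ is within Hamming distance $0.11n$ of a pattern determined by $(a,f)$. There are at most $r^{J+1}M|\mathcal N_S|$ such pairs. A Hamming ball of radius $0.11n$ has at most $2^{n/2}$ elements. The number of labelings of $S$ is therefore at most $2r^{J+1}2^{0.6n}$.

Finally, $\ln(2r^{J+1})=O(\ln^2D)$, while $n\ge C_1D/\ln D$. For large $C_1$ the number of labelings is less than $2^n$, so $S$ is not shattered. ∎

## 3 Lower Bound

The three lower bounds use the same family of hard instances.

**Lemma 8.** *For every $\theta_1\in(0,1)$ there are constants $c>0$, $C>1$ and $d_0$ such that the following holds for all integers $k\ge1$ and $d\ge d_0$. There is a set $X$ of at most $kC^d$ unit vectors in $\mathbb R^{kd}$, and a randomly chosen distribution $\mathcal D$ over $X\times\{-1,1\}$ that always has margin $\theta_1/\sqrt k$, such that every $\mathcal H\subseteq\{-1,1\}^X$ of VC-dimension at most $ckd/\ln d$ satisfies*
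$$\mathbb E_{\mathcal D}\Big[\min_{h\in\mathcal H}\mathcal L_{\mathcal D}(h)\Big]>e^{-d}.$$

To see that this suffices, note that a disambiguation has zero error on every distribution with the corresponding margin. Theorem 1 then follows by taking $k=1$ and $\theta_1=\theta$.

For the other two theorems take $\theta_1=1/2$ and $k=\lfloor1/(4\theta^2)\rfloor\ge1/(8\theta^2)$, so that $\theta_1/\sqrt k\ge\theta$. For Theorem 2, let $d=\lfloor L/\ln C\rfloor$, which gives $|X|\le\theta^{-2}e^L=m$. For Theorem 3, let $d=\lfloor L\rfloor$, so that $e^{-d}\ge\varepsilon$, and average the conclusion of Lemma 8 over the random class. In both cases $d\ge d_0$ if $L_0$ is large enough, and $kd/\ln d=\Omega(\theta^{-2}L/\ln L)$.

We derive Lemma 8 from a statement about Gaussians. Let $g=(g_1,\dots,g_k)$ be standard Gaussian in $(\mathbb R^d)^k$, and let $z'$ be standard Gaussian in $\mathbb R^d$. Let $i\in[k]$ and $y\in\{-1,1\}$ be uniform. All four are independent. For $\rho\in(0,1)$, put
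$$z=\rho g_i+\sqrt{1-\rho^2}\,z'.$$

**Lemma 9.** *For every $\rho\in(0,1)$ there is a constant $C_\rho$ such that the following holds for all $k\ge1$ and $d\ge2$. Let $\mathcal H$ be a finite class of Borel functions $[k]\times\mathbb R^d\to\{-1,1\}$ of VC-dimension at most $V$. For every Borel map $g\mapsto h_g\in\mathcal H$,*
$$\Pr[h_g(i,yz)\ne y]\ge\exp\!\Big(-C_\rho\Big(1+\frac{V\ln d}{k}\Big)\Big).$$

### 3.1 From Gaussians to a Finite Set

*Proof of Lemma 8.* Let $\alpha=(1-\theta_1)/3$ and $\rho=\theta_1+2\alpha$. Split $\mathbb R^{kd}$ into $k$ blocks of dimension $d$. Let $X$ be the union of $\alpha$-nets of the unit spheres of the blocks, so that $|X|\le k(3/\alpha)^d$. Let $\pi(j,z)$ be the net point in block $j$ nearest to $z/\|z\|$, with ties and $z=0$ handled by a fixed rule.

Put $w=g/\|g\|$ and $x=\pi(i,yz)$. Then
$$\sqrt k\;y\langle x,w\rangle\ \ge\ \frac{\langle z,g_i\rangle/\|z\|-\alpha\|g_i\|}{\|g\|/\sqrt k}.\tag{1}$$
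The quantities $\|z\|^2/d$, $\|g_i\|^2/d$, $\|g\|^2/(kd)$ and $\langle z,g_i\rangle/d$ have means $1,1,1$ and $\rho$. By Bernstein's inequality, each deviates from its mean by a given constant with probability $e^{-\Omega(d)}$. At the means, the right side of (1) equals $\theta_1+\alpha$. Hence, for some $c_1=c_1(\theta_1)\in(0,1]$ and all large $d$,
$$\Pr\big[y\langle x,w\rangle<\theta_1/\sqrt k\big]\le e^{-c_1d}.\tag{2}$$

Let $\mathcal D_g$ be the law of $(x,y)$ given $g$, modified as follows. Every example with margin less than $\theta_1/\sqrt k$ is replaced by $(\pi(j,g_j),1)$, where $j$ maximizes $\|g_j\|$. This example has margin at least $(1-\alpha)/\sqrt k\ge\theta_1/\sqrt k$. Thus $\mathcal D_g$ always has the required margin.

Given $\mathcal H$ of VC-dimension at most $V$, let $h_g$ be the first minimizer of $\mathcal L_{\mathcal D_g}$ in a fixed ordering of $\mathcal H$. Apply Lemma 9 to the class $\{h\circ\pi:h\in\mathcal H\}$, whose VC-dimension is also at most $V$. Together with (2), this gives
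$$\mathbb E\big[\mathcal L_{\mathcal D_g}(h_g)\big]\ge e^{-C_\rho(1+V\ln d/k)}-e^{-c_1d}.$$
If $V\le ckd/\ln d$ with $c=c_1/(2C_\rho)$, the right side is at least $e^{-C_\rho-c_1d/2}-e^{-c_1d}$. This exceeds $e^{-d}$ for large $d$. ∎

### 3.2 Steering a Point to an Error

It remains to prove Lemma 9.

**Key Tools and Techniques.** We generate the test point as the endpoint of a Brownian motion with a drift towards $g$. Without the drift, the conditional probability that $h_g$ labels the endpoint negatively is a martingale. The drift changes this probability only through its component along one direction, the gradient of the probability. If we remove that component, the path still travels towards $g$, yet it is labeled negatively with constant probability.

Removing the component has a cost in relative entropy, which is large only if the gradient is well correlated with the part of $g$ not yet revealed by the path. In a VC class, the gradient is always close to one of $d^{O(V)}$ vectors determined by the current position. So the cost is $O(V\ln d)$.

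Measuring entropy by the energy of a drift goes back to Föllmer (see Lehec [Leh13]). Following conditional probabilities of sets along Brownian paths is familiar from Eldan's work on noise stability [Eld15].

We use three standard facts.

1. **Packing** [Hau95]. In a class of VC-dimension at most $V$, under any probability measure, a set of functions that pairwise disagree with probability more than $\delta$ has size at most $e(V+1)(2e/\delta)^V$.
2. **Girsanov's theorem under linear growth** [KS91, Theorem 3.5.1 and Corollary 3.5.16]. Let $Z$ be a Brownian motion on $[0,1]$, and let $a(s,Z(s))$ be a Borel drift of at most linear growth. Then $\exp(\int\langle a,dZ\rangle-\frac12\int\|a\|^2ds)$ is a martingale. Under the measure with this density, $Z-\int a\,ds$ is a Brownian motion.
3. **The entropy inequality.** For every $F\ge0$, we have $\mathbb E_QF\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^F$.

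Replacing every $h$ by $(j,z)\mapsto-h(j,-z)$ preserves the VC-dimension and the probability in Lemma 9. It replaces $\Pr[h_g(i,z')=-1]$ by its complement. We may therefore assume that
$$\Pr[h_g(i,z')=-1]\ge1/2.\tag{3}$$
Up to a factor of two, it is then enough to bound $\Pr[h_g(i,z)=-1]$ from below.

**The reference drift.** Under a base measure, let $Z=(Z_1,\dots,Z_k)$ be a standard Brownian motion in $(\mathbb R^d)^k$, independent of $g$. Let $\mathcal F_s$ be generated by $g$ and the path up to time $s$. For $j\in[k]$ define
$$\kappa(s)=\frac{\rho}{\sqrt{1-\rho^2s}},\qquad\xi_j(s)=\frac{g_j-\rho Z_j(s)}{\sqrt{1-\rho^2s}},\qquad b_j(s)=\kappa(s)\,\xi_j(s).$$
Applying Girsanov's theorem conditionally on $g$ gives a measure $P$ under which $Z$ has drift $b$. Lemma 12 in the appendix shows that under $P$, the vector $\xi(s)$ is standard Gaussian and independent of $Z(s)$. It also shows that $(g,i,Z_i(1))$ has the law of $(g,i,z)$.

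**The steered drift.** For $h\in\mathcal H$, $j\in[k]$, $s<1$ and $p\in\mathbb R^d$, define
$$q_h(j,s,p)=\Pr_{z'}\big[h(j,p+\sqrt{1-s}\,z')=-1\big],\qquad v_h(j,s,p)=\nabla_p\,q_h(j,s,p).$$
The function $q_h$ is smooth and satisfies $\partial_sq_h+\frac12\Delta_pq_h=0$. Differentiating the Gaussian density gives
$$v_h(j,s,p)=\frac{\mathbb E_{z'}\big[z'\,\mathbf 1\{h(j,p+\sqrt{1-s}\,z')=-1\}\big]}{\sqrt{1-s}}.$$
Applying Cauchy–Schwarz in each unit direction gives $\|v_h\|^2\le1/(1-s)$. It also gives, for any $h,h'\in\mathcal H$,
$$\|v_h(j,s,p)-v_{h'}(j,s,p)\|^2\le\frac{\Pr_{z'}\big[h\ne h'\text{ at }(j,p+\sqrt{1-s}\,z')\big]}{1-s}.\tag{4}$$

Let $\delta=(1-\rho^2)^2/(144d)$. Given $Z(s)$, let $\mu_s$ be the law of $(i,Z_i(s)+\sqrt{1-s}\,z')$ over the choice of $i$ and $z'$. Going through $\mathcal H$ in a fixed order, greedily select a maximal set $\mathcal N_s$ of functions that pairwise disagree with $\mu_s$-probability more than $\delta$. The set $\mathcal N_s$ depends only on $s$ and $Z(s)$, and not on $g$. By the packing bound,
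$$\ln|\mathcal N_s|+k/2\ \le\ \Lambda:=1+k/2+V\ln(2e^2/\delta).\tag{5}$$

Let $\hat h_s$ be the first element of $\mathcal N_s$ that disagrees with $h_g$ with $\mu_s$-probability at most $\delta$. Let $\nu_j^h(s)$ be the unit vector in the direction of $v_h(j,s,Z_j(s))$, or zero if that gradient vanishes. Put
$$u_j(s)=-\big\langle\nu_j^{\hat h_s}(s),b_j(s)\big\rangle\,\nu_j^{\hat h_s}(s).$$
Thus $b_j+u_j$ is the projection of $b_j$ orthogonal to the gradient of $\hat h_s$. In particular, $\|b_j+u_j\|\le\|b_j\|$.

Since $\mathcal H$ is finite, the drift $b+u$ is a Borel function of $(s,Z(s),g)$. It has linear growth, so Girsanov's theorem gives a measure $Q$ under which
$$dZ=(b+u)\,ds+dB.$$
Under $Q$, the vector $g$ is still standard Gaussian, and $B$ is a Brownian motion independent of $g$. By Grönwall's inequality, $\sup_s\|Z(s)\|$ is at most a constant times $\|g\|+\sup_s\|B(s)\|$. Hence all the stochastic integrals below have mean zero.

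We show that $Q$ is close to $P$, and that errors are likely under $Q$.

**Claim 10.** $\mathrm{KL}(Q\|P)\le\Lambda/(1-\rho^2)^2$.

*Proof.* On $\mathcal F_s$, the logarithm of $dQ/dP$ equals $\int_0^s\langle u,dB\rangle+\frac12\int_0^s\|u\|^2dr$. So the relative entropy on $\mathcal F_s$ is
$$K(s)=\frac12\int_0^s\mathbb E_Q\|u(r)\|^2\,dr<\infty .$$
By the definition of $u$,
$$\|u(s)\|^2\le\kappa(s)^2\,Y_s,\qquad\text{where }Y_s=\max_{h\in\mathcal N_s}\sum_{j=1}^k\langle\nu_j^h(s),\xi_j(s)\rangle^2 .$$
Work under $P$ and condition on $Z(s)$. The set $\mathcal N_s$ and the vectors $\nu_j^h(s)$ are then fixed, while $\xi(s)$ is standard Gaussian. Each sum in the maximum is therefore chi-squared with at most $k$ degrees of freedom. By (5),
$$\mathbb E_P\big[e^{Y_s/4}\big]\le\mathbb E_P\big[|\mathcal N_s|\big]\,2^{k/2}\le e^\Lambda .$$
The entropy inequality on $\mathcal F_s$ gives $\mathbb E_QY_s\le4(K(s)+\Lambda)$. Hence
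$$K(s)\le\int_0^s2\kappa(r)^2\,(K(r)+\Lambda)\,dr .$$
Since $\int_0^1\kappa(r)^2dr=-\ln(1-\rho^2)$, Grönwall's inequality gives $K(1)+\Lambda\le\Lambda/(1-\rho^2)^2$. ∎

**Claim 11.** $\frac1k\sum_{j=1}^kQ\big[h_g(j,Z_j(1))=-1\big]\ge1/4$.

*Proof.* We first bound the size of the drift. Let $R_j=g_j-\rho Z_j$. The vector $b_j$ is a positive multiple of $R_j$, and $b_j+u_j$ is an orthogonal projection of $b_j$. Therefore $\langle R_j,b_j+u_j\rangle\ge0$. Itô's formula gives
$$\frac{d}{ds}\mathbb E_Q\|R_j\|^2=-2\rho\,\mathbb E_Q\langle R_j,b_j+u_j\rangle+\rho^2d\le d .$$
As $\mathbb E_Q\|R_j(0)\|^2=d$, we get
$$\mathbb E_Q\|b_j(s)\|^2\le\frac{2d}{(1-\rho^2)^2}.\tag{6}$$

For $s<1$, let $F(s)=\frac1k\sum_j\mathbb E_Q\big[q_{h_g}(j,s,Z_j(s))\big]$. By (3), $F(0)\ge1/2$. Itô's formula and the heat equation give, for almost every $s$,
$$F'(s)=\frac1k\sum_j\mathbb E_Q\langle v_{h_g},b_j+u_j\rangle=\frac1k\sum_j\mathbb E_Q\langle v_{h_g}-v_{\hat h_s},b_j+u_j\rangle,$$
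where the gradients are evaluated at $(j,s,Z_j(s))$. The second equality holds because $b_j+u_j$ is orthogonal to $v_{\hat h_s}$.

By (4) and the choice of $\hat h_s$, we always have $\frac1k\sum_j\|v_{h_g}-v_{\hat h_s}\|^2\le\delta/(1-s)$. Cauchy–Schwarz and (6) now give
$$|F'(s)|\le\sqrt{\frac{\delta}{1-s}}\cdot\frac{\sqrt{2d}}{1-\rho^2}=\frac{\sqrt2}{12\sqrt{1-s}} .$$
The right side integrates to less than $1/4$ over $[0,1]$. Hence $F(s)\ge1/4$ for all $s<1$.

Under the base measure, $q_{h_g}(j,s,Z_j(s))$ is the conditional probability of the event $h_g(j,Z_j(1))=-1$ given $\mathcal F_s$. By martingale convergence, it tends almost surely to the indicator of this event as $s\to1$. The same holds under $Q$, which is absolutely continuous with respect to the base measure. The claim follows by bounded convergence. ∎

*Proof of Lemma 9.* Let $\bar P$ and $\bar Q$ be the laws of $(g,i,Z_i(1))$ under $P$ and $Q$, with $i$ uniform and independent. The vector $g$ has the same law under both measures. Under $P$, the blocks $Z_j(1)$ are independent given $g$. Relative entropy with respect to a product measure is superadditive, so Claim 10 gives
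$$\mathrm{KL}(\bar Q\|\bar P)\le\frac{\mathrm{KL}(Q\|P)}k\le\frac{\Lambda}{k(1-\rho^2)^2}.$$
Let $E$ be the event that $h_g(i,Z_i(1))=-1$. By data processing,
$$\mathrm{KL}(\bar Q\|\bar P)\ge\bar Q(E)\ln\frac1{\bar P(E)}-\ln2 .$$
Claim 11 states that $\bar Q(E)\ge1/4$. Therefore
$$\Pr[h_g(i,z)=-1]=\bar P(E)\ge\frac1{16}\exp\!\Big(-\frac{4\Lambda}{k(1-\rho^2)^2}\Big).$$
By (5), $\Lambda$ is at most $k+V\ln d$ times a constant depending only on $\rho$. This proves Lemma 9, and with it the lower bounds in Theorems 1, 2 and 3. ∎

## A Technical Lemmas

**Lemma 12.** *Under $P$, for each $s\in[0,1]$, the vectors $\xi(s)\sim\mathcal N(0,I)$ and $Z(s)\sim\mathcal N(0,sI)$ are independent. Moreover, $(g,i,Z_i(1))$ has the law of $(g,i,z)$.*

*Proof.* Under $P$ we have $dZ=b\,ds+dB'$, where $B'$ is a Brownian motion independent of $g$. The equation decouples over the $kd$ coordinates, so consider one of them. The process $R=g-\rho Z$ satisfies
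$$dR=-\frac{\rho^2R}{1-\rho^2s}\,ds-\rho\,dB',\qquad R(0)=g .$$
Its solution is
$$R(s)=(1-\rho^2s)\Big(g-\rho\int_0^s\frac{dB'(r)}{1-\rho^2r}\Big).$$
Thus $g$ and $R(s)$ are centered and jointly Gaussian. Since $\int_0^s(1-\rho^2r)^{-2}dr=s/(1-\rho^2s)$, we get
$$\operatorname{Var}R(s)=\operatorname{Cov}(R(s),g)=1-\rho^2s .$$
It follows that $\rho Z(s)=g-R(s)$ is uncorrelated with $R(s)$ and has variance $\rho^2s$. It also follows that $\operatorname{Cov}(g,Z(1))=\rho$. ∎

*Proof of Corollary 4.* For the upper bound, apply Lemma 5 with $X=W=\{\pm n^{-1/2}\}^n$, $\gamma=1-2\alpha$ and $D=n$.

For the lower bound, let $\theta=\cos(\alpha\pi/2)$ and $\eta=(1-\theta)/4$. Let $X$ be an $\eta$-net of $\mathbb B^d$ of size at most $(3/\eta)^d$, where $d=\lfloor cn\rfloor$. Map each $x\in X$ to the string $\operatorname{sign}(Ax)$, where $A$ is an $n\times d$ Gaussian matrix.

If $\langle x,w\rangle\ge\theta$, the two strings differ in each coordinate independently with probability at most $\alpha/2$. By Hoeffding's inequality, their distance exceeds $\alpha n$ with probability at most $e^{-\alpha^2n/2}$. The case $\langle x,w\rangle\le-\theta$ is symmetric. For small enough $c=c(\alpha)$, a union bound gives a matrix $A$ that works for all pairs $x,w\in X$.

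Now take any sign matrix as in the corollary. Composing it with this map, and with the rounding of $x$ and $w$ to $X$, gives a $(\theta+2\eta)$-disambiguation on $\mathbb B^d$ of no larger VC-dimension. Since $\theta+2\eta<1$, Theorem 1 gives the bound $\Omega(n/\ln n)$. ∎
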